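# Hard Constraints under Infinite-Order Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question is raised of how much of the feasible set of a hard holonomic constraint survives when the regularization operator has infinite order, as it does for the Gaussian kernel. A complete answer is given for constraints with a transitive compact group of linear symmetries, in every input dimension. If the constraint manifold has finite fundamental group, nothing is lost for any operator: exactly feasible band-limited functions are dense in every homotopy class. The same holds for orbits of semisimple groups. If the fundamental group is infinite, density holds if and only if the symbol of the operator is $e^{o(r\log r)}$. Thus a Gaussian machine can learn any field of unit vectors with three or more components, but only a constant one with two. In the latter case, the solution under a soft constraint of weight $\beta$ is determined to leading order. It is an ideal low-pass kernel with cut-off $2(d+2)\log\log\beta/\sqrt{\log\beta}$.

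## 1 Introduction

Prior knowledge on a vector of tasks often takes the form of an identity: the outputs must form a unit vector, a rotation, or a projector. In the theory of Gnecco, Gori, Melacci, and Sanguineti [8], such an identity is a *hard bilateral holonomic constraint*. The agent minimizes a norm defined by a differential operator $L$, and the solution is the Green's function of $L$ convolved with the *constraint reactions*. The theory is developed for operators of finite order. A footnote states that it extends to infinite order, and one case study uses the operator of the Gaussian kernel.

For hard constraints, this extension hides a question. The proofs in [8] perturb a feasible function inside a small ball and restore feasibility by the Implicit Function Theorem. Functions of finite Gaussian norm are entire, so neither step is available. *Which feasible functions can the agent still approximate without ever violating the constraint?*

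Table 1 gives the answer in some common cases. All these constraints are smooth and nondegenerate, so the Jacobian condition of [8] does not separate them.

**Table 1** Hard constraints on the output $F$, and what remains of their feasible sets under the Gaussian kernel.

| | Constraint, for all $x\in\mathbb R^d$ | Feasible functions of finite norm |
|---|---|---|
| i | unit vector in $\mathbb R^2$ | one constant |
| ii | unit vector in $\mathbb R^n$, $n\ge3$ | dense |
| iii | rotation matrix of size $m\ge3$ | dense |
| iv | Hermitian projector of given rank | dense |
| v | unitary matrix | dense among those with constant determinant, and no others |
| vi | real matrix of determinant 1 | dense |

We prove three results. Theorem 1 constructs exactly feasible band-limited approximations under a semisimple symmetry. Theorem 2 classifies all pairs made of an operator and a compact homogeneous constraint. Theorem 3 determines how the soft version of example *i* collapses as its weight grows.

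Without constraints, the universality of kernels is well understood [10, 16]. Recent universality theorems under hard constraints compose a model with a nonlinear output map [7, 15]. This does not answer our question, because the composition generally leaves the Hilbert space.

The closest results known to us come from other fields. Trigonometric polynomial loops are dense among the loops of a compact semisimple group, but not among those of the circle [12, Section 3.5]; rates for $SU(N)$ are given in [11]. In several periodic variables there are topological obstructions. For instance, trigonometric polynomial projectors have zero Chern numbers [6, 13]. Bochnak and Kucharz [4] proved that a map into an algebraic homogeneous space is approximable by regular rational maps exactly when it is homotopic to one, and they conjectured that this condition is automatic on spheres. Theorem 1 establishes the band-limited counterpart of that conjecture on $\mathbb R^d\cup\{\infty\}$: there is no obstruction, in any dimension or homotopy class. We know of no earlier version of Theorem 3.

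Section 2 formalizes the problem and gives the theorems for hard constraints. Section 3 treats the soft constraint, Section 4 contains case studies, and Section 5 discusses limitations. The more technical proofs are collected in three appendices.

## 2 Homogeneous Constraints and Their Universality Theorems

Fix integers $d\ge1$ and $k>d/2$, and let $\mathscr F:=\mathscr W^{k,2}(\mathbb R^d,\mathbb R^n)$. Its elements are continuous and vanish at infinity, so we include a constant bias in the output. Given a connected smooth submanifold $M\subset\mathbb R^n$ and $b\in M$, we consider the constraint

$$\forall x\in\mathbb R^d:\quad F(x):=b+f(x)\in M. \tag{1}$$

Let $\mathscr F_M\subset\mathscr F$ be its feasible set, and $\mathscr D_M$ the set of smooth compactly supported elements of $\mathscr F_M$. The constraint is *homogeneous* if $M=Gb$ for a closed connected subgroup $G$ of $GL_n(\mathbb R)$, whose Lie algebra we denote by $\mathfrak g$. Standard facts on Lie groups can be found in [9].

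We take the rotationally symmetric operators of [8], with no bound on the order:

$$L=\sum_{\kappa\ge0}(-1)^\kappa\rho_\kappa\nabla^{2\kappa},\qquad \rho_\kappa\ge0,\quad \rho_0,\rho_k>0.$$

The symbol $\ell(r):=\sum_\kappa\rho_\kappa r^{2\kappa}$ is assumed finite for all $r$. With $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, we set

$$\|f\|_L^2:=(2\pi)^{-d}\int\ell(|\xi|)\,|\hat f(\xi)|^2d\xi,\qquad \tau:=\limsup_{r\to\infty}\frac{\log\ell(r)}{r\log r}\in[0,\infty].$$

The functions of finite norm form a reproducing kernel Hilbert space $\mathscr H_L\subset\mathscr F$. Operators of finite order have $\tau=0$. The Gaussian kernel of unit width has $\ell(r)=e^{r^2/2}$ and $\tau=\infty$.

**Definition 1.** The operator $L$ is *universal* for $M$ if $\mathscr F_M\cap\mathscr H_L$ is dense in $\mathscr F_M$ in the norm of $\mathscr F$. It is *locally universal* for $M$ if every continuous map $\mathbb R^d\to M$ is a locally uniform limit of maps $b+f$ with $f\in\mathscr F_M\cap\mathscr H_L$.

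In both cases it suffices to approximate elements of $\mathscr D_M$. Indeed, $\mathscr D_M$ is dense in $\mathscr F_M$: one approximates by test functions and applies the nearest-point retraction onto $M$, which acts continuously because $k>d/2$. Likewise, a continuous map from a closed ball to $M$ extends to a map equal to $b$ outside a larger ball, and can then be smoothed. In particular, universality implies local universality.

We say that a bounded continuous function $v$ has *band* $B$ if $\hat v$ is supported in $\{|\xi|\le B\}$. Such a function is entire, with

$$|v(x+iy)|\le\|v\|_\infty e^{B|y|}. \tag{2}$$

Bands add under multiplication, and a given band is preserved by bounded, locally uniform limits.

Throughout, $K$ is a real even Schwartz function such that $0\le\hat K\le1$, $\hat K=1$ for $|\xi|\le1$, and $\hat K=0$ for $|\xi|\ge1+\eta$. Here $\eta\in(0,1/2]$ is at our disposal. We write $K_B:=B^dK(B\,\cdot)$. The notation $O(B^{-\infty})$ means $O(B^{-N})$ for every $N$, and constants $C$ may change from line to line.

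### 2.1 Semisimple Symmetry

**Theorem 1.** (UNIVERSALITY THEOREM FOR SEMISIMPLE CONSTRAINTS). *Let $M=Gb$ with $G$ semisimple, and let $f\in\mathscr D_M$. For all large $B$ there is $f_B\in\mathscr F_M$ of band $B$ such that, for every $s$,*

$$\|f-f_B\|_{\mathscr W^{s,2}}=O(B^{-\infty}).$$

*Consequently, every operator $L$ is universal for $M$.*

Let $V:\mathbb R^d\to G$ be smooth and equal to $I$ outside a compact set. We call $V$ *admissible* if, for some $C$ and all large $B$, there is a $G$-valued map $V_B$ of band $CB$ with $\|V-V_B\|_2=O(B^{-\infty})$.

The same error bound then holds in every $\mathscr W^{s,2}$, and hence uniformly. Indeed, frequencies below $CB$ cost a factor $O(B^s)$, while above $CB$ only the rapidly decreasing transform of $V-I$ contributes. It follows that finite products of admissible maps are admissible. The next lemma is proved in Appendix 1.

**Lemma 1.** *If $G$ is semisimple, then $\mathfrak g$ has a basis $X_1,\dots,X_p$ such that $\exp(hX_\nu)$ is admissible for every $\nu$ and every real $h\in\mathscr C_0^\infty(\mathbb R^d)$.*

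Finite products of these maps are null-homotopic. To reach the other classes, we push the obstruction to infinity through larger and larger scales, in the spirit of the Eilenberg–Mazur swindle. Large scales use little bandwidth, so the total band stays finite.

*Proof of Theorem 1.* After a translation, $f$ vanishes near $0$. Let $F=b+f$ and $F_t(x):=F(2^{-t}x)$ for $0\le t\le1$. These maps take values in one compact subset of $M$, and they equal $b$ outside one compact annulus $\mathscr A\not\ni0$.

*Step 1: factorization.* Put $\Phi(s):=\exp(s_1X_1)\cdots\exp(s_pX_p)$. For $y\in M$, the differential of $s\mapsto\Phi(s)y$ at $0$ is onto $T_yM$. Restrict $s$ to the orthogonal complement of its kernel, which depends smoothly on $y$. The Inverse Function Theorem gives a smooth function $s(y',y)$, defined near the diagonal of $M\times M$, with

$$\Phi(s(y',y))\,y=y',\qquad s(y,y)=0.$$

Applying it to the pairs $(F_{t_i}(x),F_{t_{i+1}}(x))$ for a fine partition of $[0,1]$, we obtain

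$$F(x)=V(x)F(x/2).$$

Here $V$ is a finite product of maps $\exp(hX_\nu)$, with $h$ smooth and supported in $\mathscr A$. By Lemma 1, $V$ is admissible. Since $F=b$ near $0$, iteration gives

$$F(x)=V(x)\,V(x/2)\,V(x/4)\cdots b. \tag{3}$$

The number of factors different from $I$ is bounded independently of $x$.

*Step 2: approximation of the factors.* For $j\ge0$ define

$$U_j(x):=V_{2^{j/2}B}(2^{-j}x),\qquad e_j(x):=|U_j(x)-V(2^{-j}x)|,$$

using the operator norm. Then $U_j$ has band $C2^{-j/2}B$ and, for every $N$,

$$\|e_j\|_\infty+\|e_j\|_2\le C_N\,2^{jd/2}(2^{j/2}B)^{-N}.$$

Hence $\sum_j(\|e_j\|_\infty+\|e_j\|_2)=O(B^{-\infty})$. In particular, $\prod_j\big(\max\{1,|V(2^{-j}x)|\}+e_j(x)\big)$ is bounded uniformly in $x$ and in large $B$.

*Step 3: the infinite product.* The partial products $U_0\cdots U_J$ are therefore uniformly bounded. They converge locally uniformly, because $\sum_j|U_j-I|$ does. The limit $U$ has determinant $1$ and takes values in the closed group $G$. Its band is at most $CB\sum_j2^{-j/2}=C'B$.

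Comparing with (3) one factor at a time, we get $|Ub-F|\le C\sum_je_j$. So $Ub-b$ is feasible, has band $C'B$, and is within $O(B^{-\infty})$ of $f$ in $\mathscr L^2$. The bound in $\mathscr W^{s,2}$ follows by splitting the frequencies as above, and we rename $C'B$ as $B$. Finally, band-limited $\mathscr L^2$ functions belong to every $\mathscr H_L$. □

### 2.2 Compact Symmetry

Now let $G\subset SO(n)$. Its commutator subgroup $G_0$ is compact, connected, and semisimple or trivial, and $\mathfrak g$ is the direct sum of $\mathfrak g_0$ and the center. Let $M_0:=G_0b$, and let $H$ be the stabilizer of $b$.

The quotient $G/G_0H$ is a torus $\mathbb T^q\subset\mathbb C^q$. The quotient homomorphism $\chi$ induces a fiber bundle $\chi:M\to\mathbb T^q$, defined by $\chi(ab):=\chi(a)$, whose fiber over the identity is $M_0$. By Weyl's theorem, $\pi_1(M_0)$ is finite. The exact sequence $\pi_1(M_0)\to\pi_1(M)\to\mathbb Z^q\to0$ then gives

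$$\pi_1(M)\text{ is finite}\iff q=0\iff M=M_0. \tag{4}$$

**Theorem 2.** (CLASSIFICATION THEOREM FOR COMPACT HOMOGENEOUS CONSTRAINTS). *Let $M=Gb$ with $G\subset SO(n)$. If $\pi_1(M)$ is finite, every $L$ is universal for $M$. If it is infinite, the following hold.*

*(i) For $\tau=0$, $L$ is universal.*

*(ii) For $0<\tau<\infty$, $L$ is locally universal but not universal.*

*(iii) For $\tau=\infty$, $L$ is not locally universal, and the closure of $\mathscr F_M\cap\mathscr H_L$ in $\mathscr F$ is exactly $\mathscr F_{M_0}$.*

For $f\in\mathscr F_M$, write $\chi(b+f)=e^{i\vartheta}$ componentwise, with $\vartheta:\mathbb R^d\to\mathbb R^q$ continuous. We call $\vartheta$ the *phase* of $f$. Note that $\nabla\vartheta\in\mathscr L^2$.

Each component $\chi_\nu$ is the restriction to $M$ of a complex polynomial. To see this, take a polynomial $Q_0$ within $1/2$ of $\chi_\nu$ on $M$, and average it with the normalized Haar measure:

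$$Q(y):=\int_G\overline{\chi_\nu(a)}\,Q_0(ay)\,da.$$

Then $Q(ab)=\chi_\nu(a)Q(b)$ and $|Q(b)-1|\le1/2$, so $\chi_\nu=Q/Q(b)$ on $M$. Let $D$ bound the degrees of these polynomials.

The next result, proved in Appendix 2, says that the operator imposes a band limit on the phase. Its scale $r\log r$ has a classical relative in the tails of infinitely divisible laws [14, Section 26].

**Proposition 1.** *(a) If $\tau>0$ and $f\in\mathscr F_M\cap\mathscr H_L$, then $\nabla\vartheta$ has band $4D/\tau$. In particular, $\nabla\vartheta=0$ when $\tau=\infty$.*

*(b) Let $\Theta:\mathbb R^d\to\mathfrak g$ have band $B>0$, with $B\tau<2$, and let $F_0:\mathbb R^d\to M$ be band-limited. If $\nabla\Theta$, $\nabla F_0$, and $f:=\exp(\Theta)F_0-b$ belong to $\mathscr L^2$, then $f\in\mathscr H_L$.*

*Proof of Theorem 2.* The first statement follows from (4) and Theorem 1. Suppose $q\ge1$. The differential of $\chi$ is onto and vanishes on $\mathfrak g_0$. So there are central elements $Z_1,\dots,Z_q\in\mathfrak g$ with $\chi(\exp\sum_\nu t_\nu Z_\nu)=e^{it}$ for all $t\in\mathbb R^q$.

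We first show that every $f\in\mathscr D_M$ has a factorization

$$b+f=\exp(\Theta)F_0,\qquad \Theta:\mathbb R^d\to\mathfrak g,\quad\nabla\Theta\in\mathscr C_0^\infty,\quad F_0-b\in\mathscr D_{M_0}. \tag{5}$$

For $d\ge2$, the phase can be chosen with compact support, and we take $\Theta:=\sum_\nu\vartheta_\nu Z_\nu$.

For $d=1$, we choose $\vartheta=0$ near $-\infty$. Near $+\infty$, the sum $\sum_\nu\vartheta_\nu Z_\nu$ is a constant $Z$ with $\exp(-Z)b\in M_0$. Since the exponential map of $G_0$ is onto, $\exp(-Z)b=\exp(X)b$ for some $X\in\mathfrak g_0$. We take $\Theta:=\sum_\nu\vartheta_\nu Z_\nu+\zeta X$, where $\zeta$ is smooth and equals $0$ near $-\infty$ and $1$ near $+\infty$.

In both cases $\chi(\exp\Theta)=e^{i\vartheta}$, and $\exp(\Theta)b=b$ outside a compact set. Thus $F_0:=\exp(-\Theta)(b+f)$ satisfies (5). Let $F_{0,B}$ be its $M_0$-valued approximations from Theorem 1.

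(i) The differences $K_B*\Theta-\Theta$ and $F_{0,B}-F_0$ tend to $0$ in every $\mathscr W^{s,2}$. Hence the feasible functions $\exp(K_B*\Theta)F_{0,B}-b$ converge to $f$ in $\mathscr F$. They belong to $\mathscr H_L$ by Proposition 1(b).

(ii) We use superoscillations [2]. On a given ball, approximate $\Theta$ uniformly by a $\mathfrak g$-valued polynomial $\Pi$, and then by $\tilde\Theta(x):=\Pi(x)K(\delta x)/K(0)$ with $\delta$ small. This Schwartz function has band $2\delta$. For $\delta\tau<1$, Proposition 1(b) applies to $\exp(\tilde\Theta)F_{0,B}-b$, which proves local universality.

Now take a real $h\in\mathscr C_0^\infty$, $h\ne0$, and suppose that $\exp(hZ_1)b-b$ is a uniform limit of elements of $\mathscr F_M\cap\mathscr H_L$. Up to constants, the first components of their phases converge uniformly to $h$. By Proposition 1(a), $\nabla h$ is band-limited. This is impossible for a nonzero function of compact support.

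(iii) By Proposition 1(a), $\chi(b+f)$ is constant for every $f\in\mathscr F_M\cap\mathscr H_L$. It equals its limit $\chi(b)$ at infinity, so $f\in\mathscr F_{M_0}$. Theorem 1 identifies the closure. Since $M_0$ is a proper closed subset of $M$, local universality fails. □

## 3 Soft Constraints and the Emerging Kernel

Consider example *i* of Table 1, with $\ell(r)=e^{r^2/2}$. We identify $\mathbb R^2$ with $\mathbb C$ and take $b=1$. By Theorem 2(iii), the hard constraint leaves only $f=0$.

It is natural to soften the constraint. Given supervised pairs $(x_\kappa,y_\kappa)\in\mathbb R^d\times\mathbb C$, a parameter $\mu>0$, and a constant weight $\beta$, the agent minimizes over $\mathscr H_L$

$$\mathscr L_\beta(f):=\frac12\|f\|_L^2+\frac{\mu}{2m_d}\sum_{\kappa=1}^{m_d}|y_\kappa-f(x_\kappa)|^2+\beta\int_{\mathbb R^d}\big(|1+f|^2-1\big)^2dx. \tag{6}$$

Global minimizers exist by the direct method, since weak convergence in $\mathscr H_L$ implies pointwise convergence and Fatou's lemma applies. Let

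$$\sigma_B(x):=(2\pi)^{-d}\int_{|\xi|\le B}e^{ix\cdot\xi}d\xi$$

be the ideal low-pass kernel, and define

$$S:=\frac{\mu}{m_d}\sum_\kappa\operatorname{Im}y_\kappa,\qquad B_\beta:=2(d+2)\frac{\log\log\beta}{\sqrt{\log\beta}},\qquad \varepsilon_\beta:=\sigma_{B_\beta}(0)=\|\sigma_{B_\beta}\|_2^2.$$

**Theorem 3.** (ASYMPTOTIC REPRESENTER THEOREM FOR THE SOFT CIRCLE CONSTRAINT). *Fix the data and $\mu$. As $\beta\to\infty$, any global minimizers $f_\beta$ of (6) satisfy*

$$\|f_\beta-iS\sigma_{B_\beta}\|_L^2+\|f_\beta-iS\sigma_{B_\beta}\|_\infty=o(\varepsilon_\beta),$$

$$\mathscr L_\beta(f_\beta)=\mathscr L_\beta(0)-\tfrac12S^2\varepsilon_\beta+o(\varepsilon_\beta).$$

The proof is given in Appendix 3. In [8], the reaction of a box constraint turns the Gaussian kernel into a box kernel. Here the reaction turns it into an ideal low-pass kernel, whose band shrinks as the constraint is hardened. To leading order, the whole training set acts through the single number $S$.

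## 4 Case Studies

### 4.1 Unit Vectors with Supervised Examples

Impose $|b+f|^2=1$ with the Gaussian kernel and $b=e_1$. Add the quadratic loss on examples with distinct inputs and $|b+y_\kappa|=1$.

For $n\ge3$, Theorem 1 provides feasible functions with arbitrarily small training error. Using them as competitors shows that the training error of the global minimizers tends to $0$ as $\mu\to\infty$. This holds for the hard constraint, and also for the soft one, uniformly in $\beta$.

For $n=2$, the hard minimizer is $f^o=0$. The constraint is smooth, its gradient at $f^o$ is $2e_1\ne0$, and $Lf^o$ is continuous. With one example, the Euler–Lagrange equations (36) of [8] would read

$$2\lambda e_1=\mu\,y_1\,\delta(\cdot-x_1).$$

No distribution $\lambda$ solves them when the second component of $y_1$ is nonzero. Thus Theorem 3 of [8], which is stated for finite order, does not extend to the Gaussian operator without further assumptions.

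### 4.2 Topologically Nontrivial Tasks

The homotopy class of $b+f$ in $\pi_d(M)$ is stable under small uniform perturbations. So, under the assumptions of Theorem 1, every class has a band-limited representative. A dilation makes its band as small as desired.

For example, there are band-limited maps $\mathbb R^2\to S^2$ of every degree, and band-limited maps $\mathbb R^3\to S^2$ of every Hopf invariant. The former are fields of rank-one projectors with arbitrary Chern number. Their periodic counterparts exist only for Chern number zero [6, 13].

### 4.3 A Constraint without Symmetry

Topology alone does not decide universality. The manifold

$$M=\{y\in\mathbb R^4:\ y_1^2+y_2^2+y_3^2=1,\ \ y_4(2+y_1)=1\}$$

is diffeomorphic to $S^2$. Let $F=b+f$ be feasible, with $f$ of finite Gaussian norm. On each line, $2+F_1$ extends to an entire function of order at most two, by (8) below. It has no zeros, because $F_4(2+F_1)=1$. By Hadamard's theorem it is the exponential of a polynomial, and its finite nonzero limit at infinity forces it to be constant. Then $(F_2,F_3)$ lies on a circle or at a point, and Theorem 2(iii) gives $f=0$.

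## 5 Discussion

With an operator of finite order, a nondegenerate hard constraint can be studied locally. With one of infinite order, the global structure of the constraint matters. For compact homogeneous constraints, universality is decided by the fundamental group and the index $\tau$.

Three questions are not settled here. First, we do not classify constraints without symmetry, where Section 4.3 shows that further obstructions occur. Second, Theorem 1 does not prove that hard Gaussian minimizers have distributional Lagrange multipliers. Third, Theorem 3 concerns a constant weight, and its cut-off may change when the penalty is weighted by a probability density.

## Appendix 1

This appendix proves Lemma 1. We identify $SU(2)$ with the unit quaternions $a+c\mathbf j$, where $a,c\in\mathbb C$ and $|a|^2+|c|^2=1$. We use two classical theorems [3, Section 7.5].

- (Fejér–Riesz) A nonnegative trigonometric polynomial of degree at most $N$ is $|c|^2$ for a trigonometric polynomial $c$ of degree at most $N$.
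- (Akhiezer) A nonnegative integrable function on $\mathbb R$ of band $2B$ is $|c|^2$ for some $c\in\mathscr L^2$ of band $B$.

Completing $a$ by such a factorization is a standard device for loops in $SU(2)$; see, e.g., [11]. Both theorems concern one variable. We pass to several variables by commutators, adapting a localization trick from the theory of homeomorphism groups [1].

*Step 1: one variable.* We show that $e^{i\theta}$ is admissible in $SU(2)$ for real $\theta\in\mathscr C_0^\infty(\mathbb R)$. Let $\psi$ be a positive multiple of

$$\frac{\sin^2t}{t^2}+\frac{\cos^2t}{(t+\pi/2)^2}$$

with $\psi\le1$. It has band $2$ and is comparable to $(1+t^2)^{-1}$.

Put $v:=e^{i\theta}-1$. Every Schwartz seminorm of $K_B*v-v$ is $O(B^{-\infty})$. So $|K_B*v-v|\le\delta\psi$ with $\delta=O(B^{-\infty})$. For large $B$, the function $a:=(1-\delta\psi)(1+K_B*v)$ has band $2B+2$ and satisfies

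$$|a-e^{i\theta}|\le2\delta\psi,\qquad(1-\delta\psi)^2\le|a|\le1.$$

Hence $0\le1-|a|^2\le4\delta\psi$. Akhiezer's theorem gives $c$ of band $2B+2$ with $|c|^2=1-|a|^2$, so that $\|c\|_2=O(\delta^{1/2})$. The map $a+c\mathbf j$ is the required approximation.

*Step 2: periodic functions.* Let $w$ be real, smooth, and $2\pi\mathbb Z^d$-periodic. We show that $e^{iw}$ is uniformly within $O(B^{-\infty})$ of an $SU(2)$-valued map of band $CB$. Write

$$w(x)=\sum_{m\in\mathbb Z^d}s_m\cos(m\cdot x+\varphi_m),$$

with $s_m$ rapidly decreasing and $|s_m|\le A$.

For $|s|\le A$, the exponential series of $e^{is\cos t}$ truncated at degree $N$ has error at most $\delta:=A^{N+1}/(N+1)!$. Dividing it by $1+\delta$ gives a trigonometric polynomial $a$ with $0\le1-|a|^2\le4\delta$. By the Fejér–Riesz theorem, there is an $SU(2)$-valued trigonometric polynomial of degree at most $2N$ within $O(\delta^{1/2})$ of $e^{is\cos t}$.

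Substitute $s=s_m$ and $t=m\cdot x+\varphi_m$, and multiply over $|m|\le N$. Errors add under products of unit quaternions. So the product is within $O(N^{-\infty})$ of $e^{iw}$, and it has band $CN^{d+2}$. Take $N=\lfloor B^{1/(d+2)}\rfloor$.

*Step 3: localization.* We show that $e^{ih}$ is admissible in $SU(2)$ for real $h\in\mathscr C_0^\infty(\mathbb R^d)$. After a dilation, $h$ is supported in $[-1,1]^d$. Let $w$ be the $2\pi\mathbb Z^d$-periodization of $2^{-d}h$.

Choose a real $\theta\in\mathscr C_0^\infty(-\pi,\pi)$ equal to $\pi/2$ on $[-1,1]$. The map $R:=e^{\mathbf j\theta}$ is conjugate to $e^{i\theta}$ by a constant, so it is admissible by Step 1. With $[u,v]:=uv\bar u\bar v$, define

$$E_0:=e^{iw},\qquad E_\nu(x):=[E_{\nu-1}(x),R(x_\nu)],\quad\nu=1,\dots,d.$$

Where $w(x)\ne0$, either $|x_\nu|\le1$ and $R(x_\nu)=\mathbf j$, or $|x_\nu|>\pi$ and $R(x_\nu)=1$. We have $[e^{is},\mathbf j]=e^{2is}$ and $[e^{is},1]=1$. So the $\nu$-th commutator doubles the exponent for $|x_\nu|\le\pi$ and removes it elsewhere. Therefore $E_d=e^{ih}$.

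Replace $E_0$ and $R$ by their approximations $\tilde E_0$ and $\tilde R$, and define $\tilde E_\nu$ by the same recursion. Then $\tilde E_d$ is $SU(2)$-valued, has band $CB$, and is uniformly within $O(B^{-\infty})$ of $e^{ih}$. This controls the $\mathscr L^2$ error on $[-\pi,\pi]^d$.

For the remaining region, the inequality $|[u,v]-1|=|uv-vu|\le2|u-1||v-1|$ gives

$$|\tilde E_d(x)-1|\le2^{d+1}\prod_{\nu=1}^d|\tilde R(x_\nu)-1|.$$

The function $\tilde R-1$ has $\mathscr L^2$ norm $O(1)$ on $\mathbb R$ and $O(B^{-\infty})$ outside $[-\pi,\pi]$. Outside the cube, some coordinate satisfies $|x_\nu|>\pi$. So the error there is also $O(B^{-\infty})$.

*Step 4: general groups.* Call $X\in\mathfrak g$ *good* if $\exp(hX)$ is admissible for all real $h\in\mathscr C_0^\infty$. Good elements are stable under conjugation by $G$, so they span an ideal. It suffices to find a nonzero good element in each simple ideal.

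A noncompact simple ideal contains a copy of $\mathfrak{sl}_2(\mathbb R)$, and hence a nonzero nilpotent matrix $X$. Then $\exp((K_B*h)X)$ is a polynomial of fixed degree in $K_B*h$, which shows that $X$ is good.

A compact simple ideal contains a copy of $\mathfrak{su}(2)$, which integrates to a homomorphism $\varrho:SU(2)\to G$. The entries of a finite-dimensional representation of $SU(2)$ are polynomials in the four real coordinates. So $\varrho(\tilde E_d)$ has band $CB$ and approximates $\varrho(e^{ih})$ as required. Thus $d\varrho(i)$ is good. □

## Appendix 2

This appendix proves Proposition 1. We write $T_Y:=\{z\in\mathbb C^d:|\operatorname{Im}z|\le Y\}$ and $u^*(z):=\overline{u(\bar z)}$. We use the Borel–Carathéodory estimate: if $v$ is holomorphic and $|\operatorname{Re}v|\le A$ on a ball of radius $\delta$, then $|\nabla v|\le CA/\delta$ at its center. We also need a version of Bernstein's approximation theorem for analytic functions.

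**Lemma 2.** *If $v$ is holomorphic near $T_Y$ and bounded by $A$ on $T_Y$, then on $\mathbb R^d$*

$$\|v-K_B*v\|_\infty\le C_K\,A\,(1+BY)^de^{-BY}.$$

*Proof.* Choose $\Psi$ with $\hat\Psi\in\mathscr C_0^\infty$ supported in $\{|\xi|\le c\}$ and $\sum_{m\in\mathbb Z^d}\hat\Psi(\xi-m)=1$. Then $v=\sum_mv_m$ as tempered distributions, where

$$v_m(x):=\int\Psi(t)e^{im\cdot t}v(x-Yt)\,dt.$$

For $m\ne0$, shift $t$ to $t+im/|m|$. This gives $\|v_m\|_\infty\le CAe^{-|m|}$, which also holds for $m=0$.

The function $v_m$ has band $(|m|+c)/Y$, so $K_B*v_m=v_m$ when $|m|\le BY-c$. Each remaining term contributes at most $(1+\|K\|_1)\|v_m\|_\infty$. Summing these terms proves the claim. □

*Proof of Proposition 1.* (a) Since $\tau>0$, infinitely many $\rho_\kappa$ are positive, so $\ell$ grows faster than every polynomial. Let $f_r$ be the Fourier truncation of $f$ to $\{|\xi|\le r\}$. Then $f_r\to f$ uniformly, together with the first derivatives. For $0<\delta<1$, the Cauchy–Schwarz inequality and the monotonicity of $\ell$ give

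$$\|f-f_r\|_\infty^2\le C\int_{|\xi|>r}\ell(|\xi|)^{-1}d\xi\le C_\delta\,\ell(r)^{-(1-\delta)}.$$

Fix $0<t<\tau$. Along some sequence $r\to\infty$, we then have $\|f-f_r\|_\infty=o(r^{-tr/2})$.

Let $Q$ be a polynomial of degree at most $D$ equal to $\chi_\nu$ on $M$, and put $u_r:=Q(b+f_r)$. These functions are uniformly bounded on $\mathbb R^d$ and have band $Dr$. Since $|Q(b+f)|=1$, the function $u_ru_r^*-1$ has band $2Dr$ and size $o(r^{-tr/2})$ on $\mathbb R^d$.

Set $Y:=t\log r/(4D)$. By (2), for large $r$ in the sequence,

$$|u_ru_r^*-1|\le\tfrac12,\qquad|u_r|,\,|u_r^*|\le Ce^{DrY}\qquad\text{on }T_Y.$$

So $u_r$ has a holomorphic logarithm $v_r$ there, with $|\operatorname{Re}v_r|\le Cr\log r$. Hence $|\nabla v_r|\le Cr\log r$ on $T_{Y-1}$. For fixed $B>4D/t$, Lemma 2 gives

$$\|\nabla v_r-K_B*\nabla v_r\|_\infty\le C(\log r)^{d+1}\,r^{1-Bt/(4D)}\to0.$$

On $\mathbb R^d$, the functions $\nabla v_r=\nabla u_r/u_r$ converge uniformly to $i\nabla\vartheta_\nu$. Therefore $\nabla\vartheta_\nu=K_B*\nabla\vartheta_\nu$ has band $(1+\eta)B$. Now let $\eta\downarrow0$, $B\downarrow4D/t$, and $t\uparrow\tau$. When $\tau=\infty$, we conclude by noting that an $\mathscr L^2$ function of band $0$ vanishes.

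(b) Let $B_0$ be a band of $F_0$. The partial sum $\sum_{j\le m}\Theta^jF_0/j!$ has band $mB+B_0$. Since $\|\nabla(\Theta^jF_0)\|_2\le C^{j+1}$, the gradient of the remainder has $\mathscr L^2$ norm at most $C^{m+1}/m!$. Taking $m=\lfloor(r-B_0)/B\rfloor$, we obtain

$$\int_{|\xi|>r}|\hat f|^2d\xi\le\exp\big(-(2/B-o(1))\,r\log r\big).$$

On the other hand, $\ell(r+1)\le\exp((\tau+o(1))\,r\log r)$. Since $\tau<2/B$, summation over the shells $r<|\xi|\le r+1$ gives $\|f\|_L<\infty$. □

## Appendix 3

This appendix proves Theorem 3. Put $Y:=\frac14\sqrt{\log\beta}$, $\sigma:=\sigma_{B_\beta}$, and $\varepsilon:=\varepsilon_\beta$. Then

$$\beta=e^{16Y^2},\qquad YB_\beta=(d+2)\log(4Y),\qquad\varepsilon=Y^{-d+o(1)}.$$

*Step 1: a competitor.* We prove that

$$\min\mathscr L_\beta\le\mathscr L_\beta(0)-\tfrac12S^2\varepsilon+o(\varepsilon). \tag{7}$$

We may assume $S\ne0$. Fix $\eta\in(0,1/2]$ and set

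$$B:=(1-\eta)B_\beta,\qquad h:=S\sigma_B,\qquad N:=\lceil4(1+\eta)Y/B_\beta\rceil=Y^{2+o(1)}.$$

We use the Butterworth polynomial [5]

$$Q(t):=\prod_{j=1}^N\Big(1-\frac tR\,e^{-i\pi(2j-1)/(2N)}\Big)=\sum_{m=0}^Nc_mt^m,\qquad R:=\frac1{\sin(\pi/2N)}\ge\frac{2N}\pi.$$

For real $t$, it satisfies $|Q(t)|^2=1+(t/R)^{2N}$. Moreover,

$$c_0=1,\qquad c_1=i,\qquad|c_m|\le\binom NmR^{-m}\le\frac{(\pi/2)^m}{m!}.$$

Our competitor is $f:=Q(h)-1$. Since $h^m$ has band $mB$ and $\|h\|_\infty\le CB^d$,

$$\frac{\|f-ih\|_L}{\|h\|_2}\le\sum_{m=2}^N|c_m|\,e^{m^2B^2/4}\|h\|_\infty^{m-1}\le\sum_{m=2}^N\Big(\frac{CB^de^{mB^2/4}}{m}\Big)^{m-1}.$$

The expression in parentheses is convex in $m$, so it is largest at an endpoint. At $m=2$ it tends to $0$. At $m=N$ it is at most $Y^{-\eta(d+2)+o(1)}$, because $B^d/N=Y^{-d-2+o(1)}$ and $NB^2/4\le(1-\eta)YB_\beta+o(1)$. Hence $\|f-ih\|_L=o(\varepsilon^{1/2})$. Also, $\|f-ih\|_\infty=O(\varepsilon^2)$.

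Next, $\|h\|_\infty/R\le e^{-(1-o(1))YB_\beta}$. So the penalty is

$$\beta\int(h/R)^{4N}dx\le\beta\,\|h\|_2^2\,(\|h\|_\infty/R)^{4N-2}\le\beta^{-\eta+o(1)}=o(\varepsilon).$$

Finally, $\|h\|_L^2\sim S^2(1-\eta)^d\varepsilon$ and $h(x_\kappa)\sim S(1-\eta)^d\varepsilon$. Therefore

$$\mathscr L_\beta(f)-\mathscr L_\beta(0)=-\tfrac12S^2(1-\eta)^d\varepsilon+o(\varepsilon).$$

Letting $\eta\downarrow0$ proves (7).

*Step 2: a zero-free tube.* From now on, $f=f_\beta$. Put $u:=1+f$ and $w:=uu^*-1=f+f^*+ff^*$. Comparison with the zero function gives $\|f\|_L\le C$ and $\|w\|_2\le Ce^{-8Y^2}$.

By Fatou's lemma, every weak cluster point of $f_\beta$ satisfies the hard constraint, so it is $0$ by Theorem 2(iii). Hence $f(x_\kappa)\to0$. The same comparison now gives $\|f\|_L\to0$, and so $\|f\|_\infty\to0$.

Fourier inversion, the Cauchy–Schwarz inequality, and the bound $-2y\cdot\xi\le2|y|^2+|\xi|^2/2$ give, for any $f\in\mathscr H_L$,

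$$\|f(\cdot+iy)\|_\infty+\|f(\cdot+iy)\|_2\le Ce^{|y|^2}\|f\|_L. \tag{8}$$

Thus $\|w(\cdot+iy)\|_2\le Ce^{2|y|^2}$. By Plancherel's theorem and Hölder's inequality, this norm is log-convex in $y$. Interpolating between $y=0$ and $|y|=2Y$, we obtain

$$\|w(\cdot+iy)\|_2\le Ce^{-8Y(Y-|y|)}\qquad(|y|\le2Y).$$

The mean value inequality on unit balls then yields

$$|w|\le Ce^{-8Y}\qquad\text{on }T_{Y-2}. \tag{9}$$

For large $\beta$, it follows that $|uu^*|\ge1/2$ on this tube. So the principal logarithm $v:=\log(1+f)$ extends holomorphically to it, and $|\operatorname{Re}v|\le CY^2$ by (8). On $\mathbb R^d$ we have $v=(1+o(1))f$, uniformly.

Fix $\eta\in(0,1/2]$. On $T_{(1-\eta)Y}$, the Borel–Carathéodory estimate gives $|\nabla v|\le C_\eta Y$. Integrating from $\mathbb R^d$, we get $|v|\le C_\eta Y^2$ there.

*Step 3: the minimizer is almost band-limited.* Apply Lemma 2 on $T_{(1-\eta)Y}$ with $B:=(1-\eta)^{-2}B_\beta$. This gives

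$$\|v-K_B*v\|_\infty\le Y^{2-(d+2)/(1-\eta)+o(1)}=o(\varepsilon).$$

By Plancherel's theorem, $\|K_B-\sigma\|_2^2\le C\eta\varepsilon$, with $C$ depending only on $d$. Hence

$$\|v-\sigma*v\|_\infty\le o(\varepsilon)+C(\eta\varepsilon)^{1/2}\|v\|_2.$$

Let $\Delta:=\varepsilon+\|f\|_L^2$, which tends to $0$. Since $\|f\|_2\le\|f\|_L$, we have $\varepsilon^{1/2}\|v\|_2=O(\Delta)$. As $\eta$ is arbitrary, $\|v-\sigma*v\|_\infty=o(\Delta)$, while $\|\sigma*v\|_\infty=O(\Delta)$. Using $v=(1+o(1))f$, we conclude that

$$\|f\|_\infty=O(\Delta),\qquad\|f-\sigma*f\|_\infty=o(\Delta). \tag{10}$$

*Step 4: completing the square.* Since $B_\beta\to0$, we have $\|\sigma(x_\kappa-\cdot)-\sigma\|_2=o(\varepsilon^{1/2})$. So (10) gives

$$f(x_\kappa)=\int\sigma f\,dx+o(\Delta).$$

By (9) and (10), both $|f(x_\kappa)|^2$ and $2\operatorname{Re}f(x_\kappa)=w(x_\kappa)-|f(x_\kappa)|^2$ are $o(\Delta)$. We drop the nonnegative penalty and use that $\ell=1+o(1)$ on the support of $\hat\sigma$:

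$$\begin{aligned}\mathscr L_\beta(f)-\mathscr L_\beta(0)&\ge\tfrac12\|f\|_L^2-S\int\sigma\operatorname{Im}f\,dx-o(\Delta)\\&=\tfrac12\|f-iS\sigma\|_L^2-\tfrac12S^2\varepsilon-o(\Delta).\end{aligned}$$

Together with (7), this gives $\|f-iS\sigma\|_L^2=o(\Delta)$. Since $\Delta\le C\varepsilon+2\|f-iS\sigma\|_L^2$, we have $\Delta=O(\varepsilon)$. This proves the norm estimate and the formula for the minimum.

Finally, $\sigma*\sigma=\sigma$, so (10) yields

$$\|f-iS\sigma\|_\infty\le o(\varepsilon)+\|\sigma\|_2\,\|f-iS\sigma\|_2=o(\varepsilon).\qquad\square$$
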